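# Buying Private Crowdsensing Data With Externality: Truthful Approximation Schemes

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the crowdsensing auction of Zhang, Yang, He, Li and Zhang, in which the privacy loss of each recruited worker depends on the whole winner set. Their approximation ratio for privacy-passive workers is instance dependent and unbounded, and they leave the ratio for privacy-proactive workers open. Assuming a public upper bound on unit costs, we give deterministic, truthful and individually rational mechanisms for both cases. On every feasible instance they meet all constraints exactly and have privacy cost at most $1+\eta$ times the optimum. The passive mechanism runs in time polynomial in the input length and $1/\eta$. The proactive mechanism is truthful in both the cost and the privacy requirement. Its running time has an extra factor $1/\gamma$, where $\gamma$ is the relative margin between the privacy and accuracy requirements. The exponent of this factor is optimal under the Strong Exponential Time Hypothesis, and the factor disappears if the platform may also choose the noise scale. For known independent finite priors on the costs, and privacy requirements independent of the costs, a variant minimizes the expected total payment to within $1+\eta$.**

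***Index Terms*— Crowdsensing, differential privacy, externality, truthful mechanism, approximation scheme.**

## I. INTRODUCTION

### A. Motivation

A crowdsensing platform that buys sensitive measurements must compensate its workers for the privacy they lose. In the model of Zhang et al. [1], the recruited workers perturb their own data, and the scale of the total noise equals the weight of the workers left out. The platform wants the cheapest winner set whose aggregate is accurate enough.

The main theorem of [1] (Theorem 4 there) states that a greedy auction, DPDA, is an $\alpha$-approximation of the optimal cost. The factor $\alpha$ depends on the instance and is unbounded already for three workers (Section V-A). For workers who also report a privacy requirement, no ratio is proved, and the question is left open. Three obstacles stand in the way of a uniform guarantee.

- *Externalities.* Truthfulness requires a worker's exact privacy loss to be nonincreasing in her bid. Keeping her selected when she lowers her bid is not enough, because any change among the other winners also changes her loss.
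- *Two-Dimensional Bids.* A proactive worker can misreport her cost and her requirement together.
- *Two-Sided Constraints.* Accuracy bounds the omitted weight from above, and privacy requirements bound it from below. Even feasibility then contains Subset Sum.

### B. Summary of Main Contributions

Let $n$ be the input length and let $\eta\in(0,1]$. Unit costs have a public upper bound, which affects the running time only through its bit length. All mechanisms below are deterministic, truthful and individually rational, and all guarantees refer to feasible instances.

- *Privacy-Passive Workers.* We replace $\alpha$ by $1+\eta$, with winners and payments computed in time $\mathrm{poly}(n,1/\eta)$ (Theorems 2 and 3). No small-bidder assumption is needed. Exact optimization is NP-hard.
- *Privacy-Proactive Workers.* We obtain the ratio $1+\eta$ in time $\mathrm{poly}(n,1/\eta)/\gamma$, where $\gamma>0$ is the margin defined in (8) (Theorems 5 and 6). Without dependence on the margin, no constant ratio is attainable in polynomial time unless P = NP. Under the Strong Exponential Time Hypothesis (SETH), the factor $1/\gamma$ cannot be replaced by a smaller power (Theorem 4). This answers the open question of [1].
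- *Free Noise Scale.* If the platform may choose the noise scale, no margin is needed. We come within $1+\eta$ of the joint optimum over winner sets and noise scales in time $\mathrm{poly}(n,1/\eta)$ (Theorem 7).
- *Total Payment.* On every bid profile, the total payment can be kept within $1+\eta$ of the exact VCG payment (Theorem 8). With known independent finite cost priors, and requirements independent of the costs, the expected payment can be brought within $1+\eta$ of the Bayesian optimum (Theorem 9).

The idea is to round costs and noise scales to floating-point numbers with short mantissas. This defines an order on winner sets that involves no bid-dependent scaling and ignores the reported requirements. Selecting the first feasible set in this order is truthful in both coordinates. The rounded costs can take exponentially many values, but we show that the first feasible set can still be found exactly.

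### C. Related Work

Ghosh and Roth [2] introduced auctions for differential privacy, with equal weights. Dandekar et al. [3] introduced the weighted model with canonical noise. They gave a truthful 5-approximation for maximizing the purchased weight under a budget. Zhang, Beltran and Liu [4] studied owners with privacy requirements, also under a budget. The closest work is [1], whose model and cost benchmark we keep.

Briest et al. [5] constructed monotone fully polynomial approximation schemes for knapsack-type problems in which a bidder simply wins or loses; see [6] for a covering application. Their method handles our passive problem if the noise scale is fixed in advance, which removes the externality. Babaioff et al. [7] gave a truthful scheme for single-crossing multi-unit auctions. In all three papers a bidder's value depends only on her own bundle. Our objective is a ratio, and each winner's cost depends on all the other winners.

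We use several known ideas. The payment formula is due to Myerson [8] and Archer and Tardos [9]. Ironing is also from [8], with a finite-support version in [10]. Rounding bids to a geometric grid appears in truthful scheduling [11]. A privacy requirement acts like the private capacity studied by Iyengar and Kumar [12]. Our dynamic program combines two devices. One is the small width of decision diagrams for inequalities with power-of-two coefficients [13], [14]. The other is keeping the least and greatest subset sum in each short interval [15].

Section II presents the model. Sections III and IV treat passive and proactive workers. Section V compares the mechanisms with DPDA and bounds their payments, and Section VI concludes.

## II. PRIVACY-PRESERVING DATA AGGREGATION

### A. System Overview

The workers $\mathcal N=\{1,\dots,N\}$ hold data $d_i\in[0,1]$ and have public weights $w_i>0$ that sum to one. The platform selects a set $S$ and obtains $\sum_{i\in S}w_id_i$ plus Laplace noise of scale $\sigma>0$, generated jointly by the winners. For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$. The *omitted weight* is $\ell(S)=1-w(S)$.

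### B. Privacy Versus Accuracy

By [1, Proposition 2], the differential privacy parameter of worker $i$ is $w_i\mathbf 1[i\in S]/\sigma$, and the distortion (worst-case mean squared error) is $\ell(S)^2+2\sigma^2$. The distortion must be at most a given $\Delta>0$.

Except in Section IV-D, we use the *canonical* noise of [1], [3]:
$$\sigma(S)=\ell(S),\qquad \epsilon_i(S)=\frac{w_i\mathbf 1[i\in S]}{\sigma(S)}. \tag{1}$$
With $D=\sqrt{\Delta/3}$, a set is *accurate* if $0<\ell(S)\le D$.

### C. Crowdsensing Auction Model

Worker $i$ has a private unit cost $v_i\in(0,\bar v]$, where $\bar v$ is public, and a private requirement $E_i\in(0,\infty]$. If she is paid $p_i$, her utility is $p_i-v_i\epsilon_i$ when $\epsilon_i\le E_i$, and $-\infty$ otherwise. A *passive* worker has $E_i=\infty$ and reports a bid $b_i\in(0,\bar v]$. A *proactive* worker also reports a requirement $g_i\in(0,\infty]$.

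A mechanism is *truthful* if honest reporting maximizes each worker's utility for all reports of the others. It is *individually rational* if honest reporting always gives nonnegative utility. If no set meets the constraints, our mechanisms cancel the task, and $\epsilon_i=p_i=0$ for all $i$.

The *cost* of a set is
$$C(S)=\sum_i b_i\epsilon_i(S).$$
For running times, all finite input numbers are rational, with total length $n$. Comparisons with square roots are made by squaring.

## III. INCENTIVE MECHANISM: PRIVACY-PASSIVE WORKERS

### A. Mathematical Formulation

The benchmark is the optimal value of problems (13) and (14) of [1]:
$$\mathrm{OPT}=\min\Big\{\frac{\sum_{i\in S}b_iw_i}{\ell(S)}\;:\;0<\ell(S)\le D\Big\}. \tag{2}$$
Its NP-hardness is stated in [1]. We record a quantitative form.

**Theorem 1:** *Unless P = NP, no algorithm finds a $(1+\eta)$-approximate solution of (2) in time $\mathrm{poly}(n,\log(1/\eta))$.*

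*Proof:* Take a Subset Sum instance with positive integers $a_i\le T$ and target $2\le T<A=\sum_i a_i$. Let $w_i=a_i/A$, $b_i=1$ and $D=T/A$. A set with $A\ell(S)=T$ costs $(A-T)/T$. Every other accurate set costs at least $(A-T+1)/(T-1)>(1+1/T)(A-T)/T$. So the output for $\eta=1/T$ decides the instance. □

### B. Mechanism Design

Let $M=\lceil4/\eta\rceil$ and $\kappa=1+1/M$, so that $\kappa^3\le1+4/M\le1+\eta$. Define the grid
$$\mathbb G=\{m2^e:\ m,e\in\mathbb Z,\ M\le m<2M\}.$$
Consecutive grid points have ratio at most $\kappa$, and each interval $[z,2z)$ with $z>0$ contains $M$ of them. Write $\lceil z\rceil_{\mathbb G}$ and $\lfloor z\rfloor_{\mathbb G}$ for rounding up and down to the grid. Put
$$q_i=\lceil b_iw_i\rceil_{\mathbb G},\qquad \lambda(z)=\lfloor\min\{z,D/\kappa\}\rfloor_{\mathbb G},\qquad \hat\sigma(S)=\lambda(\sigma(S)).$$
For every accurate $S$,
$$\lambda\text{ is nondecreasing},\qquad \lambda\circ\lambda=\lambda,\qquad \sigma(S)/\kappa^2\le\hat\sigma(S)\le\sigma(S). \tag{3}$$
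The truncation at $D/\kappa$ keeps the search intervals below from becoming too narrow.

The *score* of an accurate set is $F(S)=q(S)/\hat\sigma(S)$. By (3) and $b_iw_i\le q_i\le\kappa b_iw_i$,
$$C(S)\le F(S)\le(1+\eta)C(S). \tag{4}$$
Order the accurate sets by increasing score, and break ties by increasing $\mathrm{id}(S)=\sum_{i\in S}2^i$.

The *floating-point data auction* (FPDA) selects the first accurate set. Let $a_i(t)$ be the value of $\epsilon_i$ at the selected set when worker $i$ bids $t$ and all other reports are fixed. FPDA pays
$$p_i=b_ia_i(b_i)+\int_{b_i}^{\bar v}a_i(t)\,dt. \tag{5}$$
Rounding is used only to rank sets. The noise and the privacy losses are exactly those of (1).

The following lemma is the computational core.

**Lemma 1:** *Let $O\subseteq\mathcal N$ and $0\le\theta<U$, with $\theta$ and $U^2$ rational, and let $K=U/(U-\theta)$. Among the sets with $S\cap O=\emptyset$ and $\ell(S)\in[\theta,U]$, one can find the lexicographic minimizer of $(q(S),\mathrm{id}(S))$, or report that there is no such set. The time is $K$ times a polynomial in $M$ and the length of the data.*

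*Proof:* We first solve a decision problem. Given $P\ge0$ and $I\subseteq\mathcal N$, is there such a set with $I\subseteq S$ and $q(S)\le P$?

*States.* For this step, relabel the workers so that $q_1\ge\dots\ge q_N$. Write $q_j=m_j2^{e_j}$ with $M\le m_j<2M$, so that $e_1\ge\dots\ge e_N$. Let $R_j=\{j+1,\dots,N\}$ and $Q_j=q(R_j)$.

A state at stage $j$ is a pair $(\beta,z)$, consisting of a remaining budget and the weight omitted so far. Call it *extendable* if some $Y$ with $I\cap R_j\subseteq Y\subseteq R_j\setminus O$ satisfies
$$q(Y)\le\beta,\qquad z+w(R_j\setminus Y)\in[\theta,U].$$
We must decide whether $(\min\{P,Q_0\},0)$ is extendable at stage $0$. A state $(\beta,z)$ at stage $j-1$ has up to two successors:

- $(\beta-q_j,\,z)$, if $j\notin O$ and $\beta\ge q_j$;
- $(\min\{\beta,Q_j\},\,z+w_j)$, if $j\notin I$ and $z+w_j\le U$.

The state is extendable exactly when one of its successors is. A state reached at stage $N$ is extendable exactly when $z\in[\theta,U]$.

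*Few budgets occur.* By induction, every budget reached at stage $j\ge1$ is nonnegative and equals $\min\{P-q(X),Q_j\}$ for some $X\subseteq\{1,\dots,j\}$. Here $q(X)$ is an integer multiple of $2^{e_j}$, while
$$Q_j\le Nq_j<2MN\,2^{e_j}.$$
So at most $2MN+1$ budgets occur at each stage.

*Few weights are needed.* Choose an integer power of two $h$ with $(U-\theta)/2\le h\le U-\theta$. At each stage, for each budget and each interval $[kh,(k+1)h)$, keep only the states with the least and the greatest $z$.

Suppose a discarded state $(\beta,z)$ is extendable by $Y$. Put $y=w(R_j\setminus Y)$, and let $z^-\le z\le z^+$ be the values kept in its interval. If $z^-+y\ge\theta$, then $z^-+y\in[\theta,U]$. Otherwise
$$\theta\le z+y\le z^++y<\theta+h\le U.$$
In either case $Y$ extends a kept state, so the answer is preserved.

Each stage now has at most $(2MN+1)(4K+2)$ states, and all numbers have polynomial length. This solves the decision problem within the stated time.

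*Optimization.* Every $q(S)$ is a multiple of $2^{e_N}$ in $[0,Q_0]$. Binary search therefore finds the least attainable value $P$ with polynomially many decisions. Now restore the original labels and process $i=N,\dots,1$. Add $i$ to $O$ if the answer for $P$ stays positive, and add it to $I$ otherwise. The resulting set has the least id among those with $q(S)=P$. □

We call this procedure $\mathrm{Search}(\theta,U,O)$. The next lemma reduces the ratio objective to it.

**Lemma 2:** *Let $S^*$ be the first set of a family $\mathcal F$ of accurate sets. Suppose $S^*\in\mathcal H\subseteq\mathcal F$ and $\sigma(S)\ge\hat\sigma(S^*)$ for all $S\in\mathcal H$. Then $S^*$ is the lexicographic minimizer of $(q,\mathrm{id})$ over $\mathcal H$.*

*Proof:* Let $S$ be that minimizer. By (3), $\hat\sigma(S)\ge\lambda(\hat\sigma(S^*))=\hat\sigma(S^*)$. If $q(S)<q(S^*)$, then $F(S)<F(S^*)$, which is impossible. So $q(S)=q(S^*)$. This gives $F(S)\le F(S^*)$ and $\mathrm{id}(S)\le\mathrm{id}(S^*)$, and hence $S=S^*$. □

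**Algorithm 1** FPDA: Winner Determination

1. Let $\Theta_0=\mathbb G\cap[\lambda(\min_iw_i),\,D/\kappa]$.
2. For each $\theta\in\Theta_0$, run $\mathrm{Search}(\theta,D,\emptyset)$.
3. Among the sets found, return the one with the least $(F,\mathrm{id})$. Cancel if none is found.

**Algorithm 2** FPDA: Payment Determination

1. Pay each loser zero.
2. For each winner $i$, let $t_0<\dots<t_k$ list $b_i$, $\bar v$, and all $t$ between them with $tw_i\in\mathbb G$.
3. Compute each $a_i(t_j)$ by rerunning winner determination.
4. Pay $p_i=b_ia_i(b_i)+\sum_{j=1}^k(t_j-t_{j-1})\,a_i(t_j)$.

### C. Analysis of FPDA

We first show that the exact privacy loss is monotone, although the score sees only a rounded noise scale.

**Lemma 3:** *Let $\mathcal F$ be a nonempty family of accurate sets that does not depend on the bids. If the first set of $\mathcal F$ is selected, then $a_i$ is nonincreasing.*

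*Proof:* Let bids $t<t'$ of worker $i$ give rounded costs $q_i\le q_i'$, scores $F,F'$ and selected sets $S,S'$. With $y(X)=\mathbf 1[i\in X]/\hat\sigma(X)$,
$$F'(X)=F(X)+(q_i'-q_i)\,y(X).$$
Suppose $\epsilon_i(S')>\epsilon_i(S)$. Then $S\ne S'$ and $i\in S'$. Moreover, either $i\notin S$ or $\sigma(S')<\sigma(S)$. In both cases $y(S')\ge y(S)$, so
$$0\ge F'(S')-F'(S)\ge F(S')-F(S)\ge0.$$
The two sets are thus tied at both bids. The tie rule then gives both $\mathrm{id}(S)<\mathrm{id}(S')$ and $\mathrm{id}(S')<\mathrm{id}(S)$, a contradiction. □

**Theorem 2:** *FPDA is truthful and individually rational.*

*Proof:* By (5), a worker with cost $v$ who bids $b$ has utility
$$V(b)=(b-v)a_i(b)+\int_b^{\bar v}a_i(t)\,dt.$$
Thus $V(v)\ge0$. By Lemma 3, whichever of $b$ and $v$ is larger,
$$V(v)-V(b)=\int_v^b\big(a_i(t)-a_i(b)\big)\,dt\ge0. \tag{6}$$
□

We can now state the improvement of the main theorem of [1].

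**Theorem 3:** *Whenever (2) is feasible, FPDA selects a set with distortion at most $\Delta$ and cost at most $(1+\eta)\mathrm{OPT}$. Algorithms 1 and 2 compute its winners and payments exactly in time $\mathrm{poly}(n,1/\eta)$.*

*Proof:* Let $S^*$ be the first accurate set and let $S^{\rm o}$ be optimal. By (4),
$$C(S^*)\le F(S^*)\le F(S^{\rm o})\le(1+\eta)\mathrm{OPT}.$$

Every set found by Algorithm 1 is accurate. Since $\ell(S^*)\ge\min_iw_i$, the value $\theta=\hat\sigma(S^*)$ lies in $\Theta_0$. By Lemma 2, the search at this value returns $S^*$. There are $O(Mn)$ searches, each with $K\le1/(1-1/\kappa)=M+1$.

By Lemma 3, (5) is zero for a loser. For a winner, $a_i(t)$ depends on $t$ only through $\lceil tw_i\rceil_{\mathbb G}$, so it is constant on each $(t_{j-1},t_j]$. Hence Algorithm 2 evaluates (5). It uses $O(M\log(2\bar v/b_i))=O(Mn)$ runs per winner. □

*Remark:* If $w_i\le D$ for all $i$, one may take $\bar v=\infty$. Indeed, $\mathcal N\setminus\{i\}$ is then accurate, with a score $F_0$ independent of $b_i$. Every accurate set containing $i$ has score at least $b_iw_i$, so $a_i$ vanishes beyond $F_0/w_i$, a number of polynomial length.

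If instead $w_i>D$ in a feasible instance, then $\epsilon_i>1$ in every accurate set. By individual rationality, a bid $b>v_i$ earns her at least $b-v_i$. In that case every truthful and individually rational mechanism needs a bound on the bids.

## IV. INCENTIVE MECHANISM: PRIVACY-PROACTIVE WORKERS

### A. Problem Formulation

Let $r_i=w_i/g_i$ be the least noise scale that worker $i$ accepts. The feasible family and the optimal value of problem (17) of [1] are
$$\mathcal F(\mathbf g)=\{S\text{ accurate}:\ r_i\le\sigma(S)\ \ \forall i\in S\},\qquad \mathrm{OPT}=\min_{S\in\mathcal F(\mathbf g)}C(S). \tag{7}$$
A worker with $r_i>D$ can never win. The *margin* of the remaining workers is
$$\gamma=\min\big(\{1\}\cup\{1-r_i/D:\ r_i\le D\}\big). \tag{8}$$

Assumption 2 of [1] says that $r_i\le D$ for all $i$. Contrary to Lemma 3 there, it does not ensure feasibility. For example, with $w_1=w_2=1/2$, $D=3/4$ and $r_1=r_2=5/8$, no set is feasible. The problem also remains hard when a feasible set is known.

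We use the following result of Abboud et al. [16]. Under SETH, for every $\rho>0$ there is $\delta>0$ such that Subset Sum with $m$ numbers and target $T$ cannot be solved in time $O(T^{1-\rho}2^{\delta m})$.

**Theorem 4:** *Fix $R\ge1$ and $\rho\in(0,1)$. Finding an $R$-approximate solution of (7) is NP-hard. Under SETH, it cannot be done in time $\gamma^{-(1-\rho)}\mathrm{poly}(n)$. Both statements hold even if $r_i<D$ for all $i$ and a feasible set is supplied.*

*Proof:* Take positive integers $a_1,\dots,a_m\le T$ with $T<A=\sum_{i=1}^ma_i$. Put $a_0=A-T$ and $Z=2A-T$. For workers $0,\dots,m$, let
$$w_i=a_i/Z,\qquad D=A/Z,\qquad r_i=(A-\tfrac12)/Z.$$
Let $b_0=\lfloor R\rfloor+1$, and let all other bids be $1$.

The empty set is not accurate. A nonempty set is feasible exactly when $Z\ell(S)=A$, that is, when $\sum_{i\in S}a_i=A-T$. So the feasible sets are $\{0\}$, of cost $b_0(A-T)/A$, and the subsets of $\{1,\dots,m\}$ with sum $A-T$, of cost $(A-T)/A$. Sets of the second kind exist exactly when some subset sums to $T$. Hence an $R$-approximate solution decides Subset Sum.

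Finally, $1/\gamma=2A\le2mT$. The stated running time would solve Subset Sum in time $T^{1-\rho/2}\mathrm{poly}(m)$, contradicting [16]. □

### B. Mechanism Design

The *enhanced floating-point data auction* (EFPDA) selects the first set of $\mathcal F(\mathbf g)$ in the order of Section III-B, and pays by (5). The requirements are not rounded, and they do not affect the order.

**Algorithm 3** EFPDA: Winner Determination (for $\gamma>0$)

1. Let $\Theta=\Theta_0\cup\{r_i:0<r_i\le D\}$.
2. For each $\theta\in\Theta$, run $\mathrm{Search}(\theta,D,\{i:r_i>\theta\})$.
3. Among the sets found, return the one with the least $(F,\mathrm{id})$. Cancel if none is found.

For $\gamma=0$ the first feasible set is found by enumeration, so the mechanism is defined for all reports. Payments are computed by Algorithm 2.

### C. Analysis of EFPDA

**Theorem 5:** *EFPDA is individually rational, and it is truthful against joint misreports of cost and requirement.*

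*Proof:* Fix the other workers' reports, and let $a(t,g)$ be the privacy loss of worker $i$ when she reports $(t,g)$. Then $a(t,g)\le g$. By Lemma 3, $a(t,g)$ is nonincreasing in $t$; if the feasible family is empty, it is zero for all $t$.

We claim that
$$g<g'\ \text{ and }\ a(t,g')\le g\quad\Longrightarrow\quad a(t,g)=a(t,g'). \tag{9}$$
The feasible family for $g$ is contained in the one for $g'$, and both are ordered in the same way. If the larger family is empty, both losses are zero. Otherwise its first set belongs to the smaller family by hypothesis, and so is first there too. This proves (9).

It follows that $a(t,g)\le a(t,g')$ whenever $g<g'$. Indeed, either (9) applies or $a(t,g')>g\ge a(t,g)$.

Let her true type be $(v,E)$, and put
$$V(b,g)=(b-v)a(b,g)+\int_b^{\bar v}a(t,g)\,dt.$$
Reporting $(b,g)$ gives her utility $V(b,g)$ if $a(b,g)\le E$, and $-\infty$ otherwise. Honest reporting gives $V(v,E)\ge0$. As in (6), $V(b,g)\le V(v,g)$ for every $g$. There are three cases.

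- If $g\le E$, then $a(t,g)\le a(t,E)$ for all $t$. Hence $V(b,g)\le V(v,g)\le V(v,E)$.
- If $g>E$ and $a(b,g)>E$, her utility is $-\infty$.
- If $g>E$ and $a(b,g)\le E$, then $a(t,g)\le E$ for all $t\ge b$. By (9), $a(t,g)=a(t,E)$ for these $t$. Hence $V(b,g)=V(b,E)\le V(v,E)$.

No misreport is profitable. □

**Theorem 6:** *Whenever (7) is feasible, EFPDA meets the accuracy requirement and all privacy requirements, at cost at most $(1+\eta)\mathrm{OPT}$. If $\gamma>0$, its winners and payments are computed exactly in time $\mathrm{poly}(n,1/\eta)/\gamma$.*

*Proof:* The first set $S^*$ of $\mathcal F(\mathbf g)$ is feasible, and (4) bounds its cost as in Theorem 3.

The search at $\theta\in\Theta$ ranges over
$$\mathcal H_\theta=\{S\text{ accurate}:\ \sigma(S)\ge\theta,\ \ r_i\le\theta\ \ \forall i\in S\}\subseteq\mathcal F(\mathbf g). \tag{10}$$
Let $\theta$ be the largest of $\hat\sigma(S^*)$ and the numbers $r_i$, $i\in S^*$. Then $\theta\in\Theta$ and $S^*\in\mathcal H_\theta$. By Lemma 2 this search returns $S^*$, so Algorithm 3 is correct.

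There are $O(Mn)$ searches, each with $K\le\max\{M+1,1/\gamma\}$. Algorithm 2 makes polynomially many runs, and changing a bid does not change $\gamma$. □

### D. Choosing the Noise Scale

The hardness in Theorem 4 comes from tying $\sigma$ to $\ell(S)$. Call a pair $(S,\sigma)$ *admissible* if $\sigma>0$, $\ell(S)^2+2\sigma^2\le\Delta$, and $r_i\le\sigma$ for all $i\in S$. Let $\mathrm{OPT}^+$ be the least value of $\sum_{i\in S}b_iw_i/\sigma$ over admissible pairs. Every solution of (7) gives an admissible pair, so $\mathrm{OPT}^+\le\mathrm{OPT}$.

**Theorem 7:** *There is a deterministic, truthful and individually rational mechanism for proactive workers that outputs an admissible pair of cost at most $(1+\eta)\mathrm{OPT}^+$ whenever an admissible pair exists. It runs in time $\mathrm{poly}(n,1/\eta)$ on all reports. The noise scale and payments are output as rational combinations of square roots of rationals.*

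*Proof:* Now call $S$ accurate if $\ell(S)^2<\Delta$, and redefine
$$\sigma(S)=\sqrt{(\Delta-\ell(S)^2)/2},\qquad\lambda(z)=\lfloor z\rfloor_{\mathbb G}.$$
In an admissible pair, raising $\sigma$ to $\sigma(S)$ preserves admissibility and does not increase the cost. So with these definitions the optimal value of (7) is $\mathrm{OPT}^+$.

Select the first set of $\mathcal F(\mathbf g)$ and pay by (5). Property (3) still holds. It is the only property of $\sigma$ and $\lambda$ used in (4), in Lemmas 2 and 3, and in Theorem 5. This gives truthfulness, individual rationality and the cost bound.

It remains to find the selected set. Let $B$ be a common denominator of $\Delta$ and the weights, of polynomial length. An accurate set has $\Delta-\ell(S)^2\ge1/B^2$, so $\hat\sigma(S)\ge1/(4B)$. Let $\Theta$ consist of the grid points in $[1/(4B),\sqrt{\Delta/2}]$ and the $r_i$ in $(0,\sqrt{\Delta/2}]$. It has polynomial size.

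As in Theorem 6, it suffices to minimize $(q,\mathrm{id})$ over each family (10). An accurate set with $\sigma(S)\ge\theta$ is now the same as a set with $\ell(S)\in[0,U]$, where $U=\sqrt{\Delta-2\theta^2}$. If $U=0$, only $S=\mathcal N$ needs to be checked. Otherwise we run $\mathrm{Search}(0,U,\{i:r_i>\theta\})$, for which $K=1$. Algorithm 2 gives the payments. □

## V. PERFORMANCE EVALUATION

The evaluation is analytical.

### A. Comparison With DPDA

DPDA sorts the workers by $b_iw_i$. It selects the shortest prefix whose cost is at least $C_0$, the value of the fractional relaxation of (2). If this prefix has length $k$, the ratio stated in [1] is
$$\alpha=\frac{(b_k+C_0)w_k}{C_0\sum_{i\ge k}w_i-\sum_{i<k}b_iw_i}.$$
For $0<\tau<1/4$, take
$$\mathbf w=(\tfrac12-\tau,\ \tfrac12,\ \tau),\qquad \mathbf b=(1,\ 2,\ 2/\tau),\qquad D=\tfrac12.$$
Sorting by $b_i$ would give the same order.

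**Approximation.** A fractional solution has denominator at most $1/2$ and numerator at least $1/2+\tau$. Both bounds are attained at $(1,2\tau,0)$, so $C_0=1+2\tau$. The prefix $\{1\}$ costs less than $1$. DPDA therefore selects $\{1,2\}$, at cost $(3/2-\tau)/\tau$, while the accurate set $\{2\}$ costs $2$.

Here $\alpha=1/(2\tau)$, which is unbounded. The actual ratio is at least $(3-2\tau)/(4\tau)$, which even exceeds $\alpha$. FPDA has cost at most $2(1+\eta)$.

**Truthfulness.** If worker 2 bids $1/2$ instead, she comes first, $C_0=1/2$, and DPDA selects $\{2\}$. Her privacy loss is thus $1$ at bid $1/2$ and $1/(2\tau)>1$ at bid $2$. Adding the two incentive inequalities for these bids shows that a truthful mechanism needs a nonincreasing loss. So no payment rule makes DPDA, as printed, truthful. Our results use only the model of [1] and do not depend on its mechanism theorems.

### B. Total Payment

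The objective in [1] is ultimately the total payment, of which the cost is only a lower bound. We give two payment guarantees. They are stated for EFPDA, and FPDA is the case $g_i=\infty$.

Fix feasible reports, and let $f_i(t)$ be the optimal cost when $b_i$ is replaced by $t$. The VCG mechanism selects an exactly optimal set and pays by (5). Its total payment is
$$\Pi=\mathrm{OPT}+\sum_i\big(f_i(\bar v)-\mathrm{OPT}\big).$$

**Theorem 8:** *On every feasible profile, EFPDA pays at most $(1+(N+1)\eta)\,\Pi$. When run with parameter $\eta/(N+1)$, it therefore pays at most $(1+\eta)\,\Pi$.*

*Proof:* Fix $i$. Let $G(t)$ be the least score of a feasible set when $q_i$ is replaced by the unrounded number $tw_i$. Then $G$ is concave and piecewise linear. As in (4), $f_i\le G\le(1+\eta)f_i$.

The set $S$ selected at bid $t$ attains $G(t^+)$, where $t^+=\lceil tw_i\rceil_{\mathbb G}/w_i\ge t$. So $w_i\mathbf 1[i\in S]/\hat\sigma(S)$ is a supergradient of $G$ at $t^+$, and it is at least $a_i(t)$. By concavity, $a_i(t)\le G'(t)$ wherever the derivative exists. Hence
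$$\int_{b_i}^{\bar v}a_i(t)\,dt\le G(\bar v)-G(b_i)\le(1+\eta)f_i(\bar v)-\mathrm{OPT}.$$
Summing (5) and using Theorem 6,
$$\sum_ip_i\le\Pi+\eta\,\mathrm{OPT}+\eta\sum_if_i(\bar v).$$
The claim follows because $\mathrm{OPT}\le f_i(\bar v)\le\Pi$. □

For the second guarantee we make the following assumption.

**Assumption 1:** *The costs $v_i$ are independent, with finite distributions given as part of the input. The requirement vector $\mathbf E$ has finite support and is independent of $\mathbf v$, and $\mathcal F(\mathbf E)$ is always nonempty.*

Let $\Pi^*$ be the infimum of the expected total payment over all Bayesian truthful, interim individually rational mechanisms that always select a feasible set. These mechanisms may be randomized and have unlimited running time.

**Theorem 9:** *Under Assumption 1, there is a deterministic, truthful and individually rational mechanism that meets all constraints and has expected total payment at most $(1+\eta)\Pi^*$. It runs in time $\mathrm{poly}(n,1/\eta)/\gamma$ on reports with $\gamma>0$.*

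*Proof:* We apply EFPDA to ironed virtual costs [8], [10]. Fix a worker and omit her index. Let her cost equal $t_k$ with probability $\pi_k>0$, where $0=t_0<t_1<\dots<t_m$. Put $\Phi_k=\sum_{j=1}^k\pi_j$ and $H_k=t_k\Phi_k$.

Let $\bar H_k$ be the value at $\Phi_k$ of the lower convex envelope of the points $(\Phi_k,H_k)$, $0\le k\le m$. The slopes $\psi_k=(\bar H_k-\bar H_{k-1})/\pi_k$ are nondecreasing, and $\psi_1=t_1>0$. Define $\psi(t)=\psi_k$ for $t\in(t_{k-1},t_k]$.

The mechanism accepts bids in $(0,t_m]$ and runs the selection rule of EFPDA on the numbers $\psi_i(b_i)$. It pays by (5) in the original bids, with upper limit $t_m$. Monotonicity and (9) are preserved, so the proof of Theorem 5 applies. Each payment needs at most $m$ runs, which gives the running time.

Now take any mechanism in the class defining $\Pi^*$, and condition on this worker's requirement. Let $y_k$ and $P_k$ be her expected loss and payment at cost $t_k$, and put $y_{m+1}=0$. By independence, the distribution of the other workers' types does not depend on $k$.

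With $u_k=P_k-t_ky_k$, the incentive constraints between adjacent costs read
$$(t_{k+1}-t_k)\,y_{k+1}\le u_k-u_{k+1}\le(t_{k+1}-t_k)\,y_k .$$
So $y_k\ge y_{k+1}$. Since $u_m\ge0$, we also have
$$P_k\ge t_ky_k+\sum_{j>k}(t_j-t_{j-1})y_j=\sum_{j\ge k}t_j(y_j-y_{j+1}).$$
Therefore
$$\sum_k\pi_kP_k\ \ge\ \sum_jH_j(y_j-y_{j+1})\ \ge\ \sum_j\bar H_j(y_j-y_{j+1})\ =\ \sum_j\pi_j\psi_jy_j. \tag{11}$$
Average over her requirement and sum over the workers. This gives $\Pi^*\ge\mathbb E[\mathrm{OPT}_\psi]$, where $\mathrm{OPT}_\psi$ is the value of (7) at the bids $\psi_i(v_i)$.

For our mechanism, the first inequality in (11) is an equality by (5). The second is also an equality: if $\bar H_j<H_j$, then $j<m$ and $\psi_j=\psi_{j+1}$, so $y_j=y_{j+1}$. By Theorem 6, the expected total payment is
$$\mathbb E\Big[\sum_i\psi_i(v_i)\epsilon_i\Big]\le(1+\eta)\,\mathbb E[\mathrm{OPT}_\psi]\le(1+\eta)\Pi^*.$$
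□

## VI. CONCLUSION

With bounded unit costs, the crowdsensing auction of [1] has a deterministic truthful fully polynomial approximation scheme for passive workers. For proactive workers the same ratio is attainable with an extra factor $1/\gamma$ in the running time. The exponent of that factor is optimal under SETH for canonical noise, and the factor is unnecessary when the noise scale is free. We have not optimized the polynomial dependence on $n$ and $1/\eta$. Minimizing the expected payment when a worker's cost and requirement are correlated is not resolved here.
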